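\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Dtv}{D_{\mathrm{tv}}}
\newcommand{\Dkl}{D_{\mathrm{kl}}}
\newcommand{\lkl}{\lambda_{\mathrm{kl}}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Coupling Proof of the Sample Complexity of\\
Robust Reinforcement Learning with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust Markov decision process evaluates a policy under the least favorable
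model in a ball around a nominal model. Panaganti and Kalathil bounded the
number of samples from the nominal model that robust value iteration needs to
find an $\epsilon$-optimal policy, for total variation, chi-square and KL balls.
We give one short proof of all three bounds, with the original sample sizes.
The proof moves a worst-case distribution from the true ball into the empirical
ball, and conversely. It needs no strong duality, covering numbers or variance
concentration, and its only statistical input is a binomial tail bound. We also
correct an off-by-one error in the original iteration count, which affects only
discount factors below $1/5$.
\end{abstract}

\section{Introduction}

A policy trained on a simulator is usually deployed on a system with somewhat
different dynamics. The Robust Markov Decision Process (RMDP) of
\citet{iyengar} and \citet{nilim} accounts for this by optimizing against all
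models in an uncertainty set around the simulator. When the simulator can only
be sampled, the center of this set has to be estimated. \citet{pk} showed that
robust value iteration around the estimated center finds an $\epsilon$-optimal
policy from $\widetilde{\mathcal O}(|\Ss|^2|\Aa|(1-\gamma)^{-4}\epsilon^{-2})$
samples, up to a factor that depends on the uncertainty set.

The difficulty is that a worst-case expectation is a nonlinear function of the
center. The usual remedy is to write a dual formula for each uncertainty set
and prove that the dual objective concentrates uniformly. This paper starts from
a different question: \textit{given a distribution in one ball, can we write
down a nearby distribution in the other?}

\begin{table}[h]
\caption{The ingredients needed for each uncertainty set. In this paper they
are applied to a single estimate, inequality \eqref{eq:key}.}
\centering\small
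\begin{tabular}{lll}
\toprule
Uncertainty set & \citet{pk} & This paper\\
\midrule
TV & dual formula, a cover & Cauchy--Schwarz\\
Chi-square & dual formula, a cover, variance concentration & Cauchy--Schwarz\\
KL & dual formula, two covers, location of the empirical multiplier
   & a termwise bound\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Our contributions:}
$(1)$ We prove the three sample complexity theorems of \citet{pk} from one
deterministic inequality, Lemma~\ref{lem:move}. It holds for all value functions
at once, so the dependence of the learned policy on the data needs no attention.

$(2)$ We keep their sample sizes, ranges of $\epsilon$ and confidence level. We
keep their iteration count when $\gamma\geq 1/5$, and use one more iteration
otherwise. An example shows that, without a correction, the original statements
fail for small $\gamma$.

\subsection{Related Work}

\textbf{Robust RL:} Bounds similar to those of \citet{pk} were obtained by
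\citet{zhou} and \citet{yang}. The dependence on $|\Ss|$ was later made linear
by \citet{xu} for finite horizons, and by \citet{clavier} and \citet{shi} for
discounted problems. For KL balls, \citet{shichi}, \citet{li} and \citet{wang}
give sharper bounds in terms of the least positive transition probability. These
analyses go through dual formulas. Some of them avoid covers: see the second KL
bound of \citet{xu}, and the $\ell_1$-Lipschitz estimate for TV robust values in
\citet[Lemma A.6]{huang}. Our aim is a simpler proof, and we do not improve the
best known rates.

\textbf{Other related works:} The ingredients of our proof are classical. The TV
case of Lemma~\ref{lem:move} is the observation of \citet{pichlerxu} that two
balls of equal radius are no farther apart than their centers. Couplings are
used to compare risk measures under two base distributions by \citet{pichler},
who obtains Wasserstein estimates. Our use of Jensen's inequality is the data
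processing inequality \citep{csiszar}, and applying Cauchy--Schwarz to the
conditional mismatch probabilities of a maximal coupling follows
\citet{marton}. The monotonicity argument in Lemma~\ref{lem:dp} appears, for
example, in \citet{sidford}. Our contribution is to use these ideas in place of
the dual analysis of robust RL.

\textbf{Notations:} We write $H=1/(1-\gamma)$, $t_+=\max\{t,0\}$ and
$pV=\sum_xp(x)V(x)$. The norm $\|\cdot\|$ is the supremum norm. Inequalities
between vectors are coordinatewise.

\section{Preliminaries: Robust Markov Decision Process}

We are given finite sets $\Ss$ of states and $\Aa$ of actions, a known reward
$r:\Ss\times\Aa\to[0,1]$, a discount factor $\gamma\in(0,1)$, and nominal
transition distributions $P^o_{s,a}$ on $\Ss$. Let $p_{\min}$ be the least
positive entry of $P^o$. A policy is a map $\pi:\Ss\to\Aa$.

\textbf{Uncertainty set:} Fix a radius $c_r>0$. For a distribution $p$ on $\Ss$,
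let $B(p)$ be the set of distributions $q$ with $D(q,p)\leq c_r$, and put
\[
\sigma_p(V)=\min_{q\in B(p)}qV .
\]
For the \textit{Total Variation (TV)} set, $D$ is
$\Dtv(q,p)=\frac12\|q-p\|_1=\sum_x(p(x)-q(x))_+$. For the other two sets,
\[
D(q,p)=\sum_{x:\,p(x)>0}p(x)\,f\Big(\frac{q(x)}{p(x)}\Big)
\]
if $q$ vanishes wherever $p$ does, and $D(q,p)=\infty$ otherwise. The
\textit{chi-square} divergence has $f(t)=(t-1)^2$, and the
\textit{Kullback--Leibler (KL)} divergence $\Dkl$ has $f(t)=t\log t$. We set
$q/p=0$ outside the support of $p$.

\textbf{Robust value iteration:} The robust value $V^\pi(s)\in[0,H]$ is the
infimum of the expected discounted reward of $\pi$ from $s$, over all models $P$
with $P_{s',a}\in B(P^o_{s',a})$ for every $(s',a)$. Let $V^*=\max_\pi V^\pi$.
We use two basic facts \citep{iyengar,nilim}. First, some policy $\pi^*$
satisfies $V^{\pi^*}=V^*$. Second, $V^\pi$ is the fixed point of the monotone
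$\gamma$-contraction
\[
(T^\pi V)(s)=r(s,\pi(s))+\gamma\,\sigma_{P^o_{s,\pi(s)}}(V).
\]

\section{Algorithm and Sample Complexity}

\subsection{Robust Empirical Value Iteration (REVI) Algorithm}

The algorithm of \citet{pk} draws $N$ independent samples from each $P^o_{s,a}$
and forms their empirical distribution $\widehat P_{s,a}$. Starting from
$Q_0=0$, it computes
\[
V_k(s)=\max_aQ_k(s,a),\qquad
Q_{k+1}(s,a)=r(s,a)+\gamma\,\sigma_{\widehat P_{s,a}}(V_k),
\]
and returns a policy $\pi_K$ with $\pi_K(s)\in\argmax_aQ_K(s,a)$. We write
$\widehat T^\pi$ and $\widehat V^\pi$ for the operator and the robust value
defined with $\widehat P$ in place of $P^o$.

\subsection{Sample Complexity}

The theorems below are numbered as in \citet{pk}. In all three, $\delta\in(0,1)$
and
\begin{equation}\label{eq:K}
K\geq\begin{cases}K_0&\text{if }\gamma\geq1/5,\\
K_0+1&\text{if }\gamma<1/5,\end{cases}
\qquad\text{where}\quad
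K_0=\frac{\log(8\gamma H^2/\epsilon)}{\log(1/\gamma)}.
\end{equation}

\begin{theorem}[TV Uncertainty Set]\label{thm:tv}
For the TV set, let $0<\epsilon<24\gamma H$ and
\[
N\geq N^{\mathrm{tv}}=\frac{72\gamma^2H^4|\Ss|}{\epsilon^2}
\log\frac{144\gamma H^2|\Ss||\Aa|}{\delta\epsilon}.
\]
Then $\pr(\|V^*-V^{\pi_K}\|\leq\epsilon)\geq1-2\delta$.
\end{theorem}

\begin{theorem}[Chi-square Uncertainty Set]\label{thm:chi}
For the chi-square set, let $0<\epsilon<16\gamma H$ and
\[
N\geq N^{\mathrm c}=\frac{64\gamma^2H^4(2c_r+1)|\Ss|}{\epsilon^2}
\log\frac{192\gamma H^2|\Ss||\Aa|}{\delta\epsilon}.
\]
Then $\pr(\|V^*-V^{\pi_K}\|\leq\epsilon)\geq1-2\delta$.
\end{theorem}

The KL bound contains a problem dependent parameter, for which we give two
choices. For the second, define the \emph{multiplier} $\lambda(p,V)$ to be a
maximizer over $\lambda\geq0$ of
\begin{equation}\label{eq:g}
g(\lambda)=-c_r\lambda-\lambda\log\big(p\,e^{-V/\lambda}\big),
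\end{equation}
where $g(0)$ is defined by continuity.

\begin{theorem}[KL Uncertainty Set]\label{thm:kl}
For the KL set, let $0<\lkl\leq H/\max\{1,c_r\}$ satisfy at least one of the
following conditions:
\begin{itemize}
\item[(a)] $e^{2H/\lkl}\geq1/p_{\min}$;
\item[(b)] $\lkl\leq\lambda(P^o_{s,\pi(s)},V^\pi)$ for every $s$ and $\pi$ for
which this multiplier is positive.
\end{itemize}
Let $0<\epsilon<H$ and
\[
N\geq N^{\mathrm{kl}}=\frac{8\gamma^2H^4|\Ss|}{c_r^2\epsilon^2}
\exp\Big(2H+\frac{4H}{\lkl}\Big)\log\frac{9H|\Ss||\Aa|}{\delta\lkl}.
\]
Then $\pr(\|V^*-V^{\pi_K}\|\leq\epsilon)\geq1-2\delta$.
\end{theorem}

\begin{remark}[The parameter $\lkl$]
Each condition holds for all sufficiently small $\lkl$, since there are finitely
many states and policies. Neither involves $N$, $\epsilon$ or $\delta$. The
original statement asks only for some such parameter, so case (a) alone proves
it. We include (b) because the original proof takes $\lkl$ to be half of a
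multiplier. That proof also imposes two further lower bounds on $N$, which we do
not need.
\end{remark}

\begin{remark}[A common bound]
For every $\epsilon>0$, our proof reaches the same conclusion as soon as
\begin{equation}\label{eq:common}
\gamma^KH\leq\frac\epsilon2\qquad\text{and}\qquad
N\geq\frac{32\gamma^2H^4m}{\epsilon^2}\log\frac{|\Ss|^2|\Aa|}{\delta}.
\end{equation}
Here $m=|\Ss|$ for TV, $m=(1+c_r)|\Ss|$ for chi-square, and $m=1/p_{\min}$ for
KL. Under (b), one may also take $m=|\Ss|e^{2H/\lkl}$. The KL rate with
$m=1/p_{\min}$ is that of \citet{li}.
\end{remark}

\section{Why Is an Extra Iteration Needed for Small Discount Factors?}

The original theorems assume $K\geq K_0$ for every $\gamma$. Their proof applies
the bound of \citet{singh} as if $\pi_K$ were greedy for $V_K$, whereas it is
greedy for $V_{K-1}$. The following example shows that the difference matters.

Take $\gamma=1/20$, $c_r=1/10$ and $\epsilon=1/40$, so that $K_0<1$. The nominal
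model has a starting state $s_0$ and two absorbing states $s_1,s_2$, with rewards
$1$ and $0$ respectively. At $s_0$, the first action pays $0$ and leads to $s_1$.
The second pays $0.01$ and leads to $s_2$. Since $Q_1=r$, the policy $\pi_1$
takes the second action whatever the samples are, so $V^{\pi_1}(s_0)\leq0.01$.
Under every model in any of the three uncertainty sets, the first action reaches
$s_1$ with probability at least $0.9$. Thus $V^*(s_0)\geq0.9\gamma=0.045$, and
the error exceeds $\epsilon$ for every $N$.

With $\epsilon=8\gamma^2H^2$, and with the radius and the reward $0.01$ made small
enough, the example works for every $\gamma<1/9$. We do not determine whether the
extra iteration is necessary for $1/9\leq\gamma<1/5$.

\section{Sample Complexity Analysis}\label{sec:analysis}

The argument rests on three lemmas, proved in Appendix~\ref{app:proofs}. The
first reduces the problem to the one-step error
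\[
\Delta=\max_{s,\pi}\big|\sigma_{\widehat P_{s,\pi(s)}}(V^\pi)
-\sigma_{P^o_{s,\pi(s)}}(V^\pi)\big|.
\]

\begin{lemma}\label{lem:dp}
$\|V^*-V^{\pi_K}\|\leq\gamma^KH+2\gamma H\Delta$.
\end{lemma}

The second describes the only random event we need. Put
$\tau=\sqrt{2\log(|\Ss|^2|\Aa|/\delta)/N}$.

\begin{lemma}\label{lem:event}
With probability at least $1-2\delta$, for every $(s,a)$ and both orderings
$(p,p')$ of the pair $P^o_{s,a},\widehat P_{s,a}$,
\[
p(x)-p'(x)\leq\tau\sqrt{p(x)}\qquad\text{for all }x\in\Ss.
\]
\end{lemma}

The third bounds the cost of moving the center of a ball from $p$ to $p'$. We pay
only for the mass that $p$ loses, weighted by the adversary's likelihood ratio.

\begin{lemma}[Moving the center]\label{lem:move}
Let $p,p'$ be distributions, $V\in[0,H]^{\Ss}$ and $q\in B(p)$. Put $w=1$ for the
TV set, and $w=q/p$ for the chi-square and KL sets. Then
\[
\sigma_{p'}(V)\leq qV+H\sum_xw(x)\big(p(x)-p'(x)\big)_+ .
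\]
\end{lemma}

From now on we work on the event of Lemma~\ref{lem:event}, and $(p,p')$ is either
ordering of $P^o_{s,a},\widehat P_{s,a}$. Choosing $q$ to attain $\sigma_p(V)$ in
Lemma~\ref{lem:move} gives, for every $V\in[0,H]^{\Ss}$,
\begin{equation}\label{eq:key}
\sigma_{p'}(V)-\sigma_p(V)\leq H\tau\sum_{x:\,p(x)>p'(x)}w(x)\sqrt{p(x)}.
\end{equation}
We now bound the sum by $\sqrt m$, with $m$ as in \eqref{eq:common}. Since both
orderings are allowed, this gives
\begin{equation}\label{eq:Delta}
\Delta\leq H\tau\sqrt m .
\end{equation}

\subsection{Total variation and chi-square uncertainty sets}

By Cauchy--Schwarz, the sum in \eqref{eq:key} is at most
$\big(|\Ss|\sum_xp(x)w(x)^2\big)^{1/2}$. For TV, $\sum_xp(x)w(x)^2=1$. For
chi-square, $\sum_xp(x)w(x)^2=1+D(q,p)\leq1+c_r$.

\subsection{KL uncertainty set}

The samples lie in the support of $P^o_{s,a}$. So every $x$ in the sum in
\eqref{eq:key} belongs to that support, and
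$p(x)=\max\{P^o_{s,a}(x),\widehat P_{s,a}(x)\}\geq p_{\min}$. The term at $x$
equals $q(x)/\sqrt{p(x)}$, so the sum is at most $1/\sqrt{p_{\min}}$.

\medskip
Lemma~\ref{lem:dp} and \eqref{eq:Delta} now yield the theorems. The constants are
checked in Appendix~\ref{app:thm}. The alternative value of $m$ under condition
(b) is derived in Appendix~\ref{app:mult}.

\section{Conclusion and Future Work}

The three guarantees for REVI follow from one comparison between balls and one
binomial estimate. The coupling in Lemma~\ref{lem:move} uses only the convexity
of $f$, so it applies to other $f$-divergence balls of distributions supported
within the support of the center. Our estimate is uniform over value functions
and so retains the extra factor $|\Ss|$ for TV and chi-square. It would be
interesting to know whether a coupling adapted to a fixed value function can also
shorten the proofs of the sharper rates of \citet{shi}.

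\appendix
\section*{Appendix}

\section{Useful Technical Results}

\textbf{Chernoff bounds} \citep[Theorem 2.1]{jlr}. If $\widehat u$ is the mean of
$N$ independent Bernoulli variables with parameter $u>0$, then for $t>0$,
\begin{equation}\label{eq:chernoff}
\pr(\widehat u\leq u-t)\leq e^{-Nt^2/(2u)},\qquad
\pr(\widehat u\geq u+t)\leq e^{-Nt^2/(2(u+t/3))}.
\end{equation}

\noindent\textbf{Maximal coupling.} For distributions $p,p'$ on $\Ss$, there are
random variables $X\sim p$ and $Y\sim p'$ with
\begin{equation}\label{eq:coupling}
\pr(X=x,\ Y\neq x)=\big(p(x)-p'(x)\big)_+\qquad\text{for all }x.
\end{equation}
To construct them, put mass $\min\{p(x),p'(x)\}$ on $(x,x)$ and pair the remaining
masses arbitrarily.

\section{Proof of the Theorems}\label{app:proofs}

\subsection{The three lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dp}}]
The case $K=0$ is trivial, so let $K\geq1$. For any policy $\pi$,
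\[
\|\widehat V^\pi-V^\pi\|
\leq\|\widehat T^\pi\widehat V^\pi-\widehat T^\pi V^\pi\|
+\|\widehat T^\pi V^\pi-T^\pi V^\pi\|
\leq\gamma\|\widehat V^\pi-V^\pi\|+\gamma\Delta ,
\]
so $\|\widehat V^\pi-V^\pi\|\leq\gamma H\Delta$. The iterates
$V_{k+1}=\max_\pi\widehat T^\pi V_k$ are nondecreasing, because $V_1\geq0=V_0$ and
the operators are monotone. Thus $V_{K-1}\leq V_K=\widehat T^{\pi_K}V_{K-1}$, and
applying $\widehat T^{\pi_K}$ repeatedly gives $V_K\leq\widehat V^{\pi_K}$. Hence
\[
\widehat V^{\pi_K}\geq V_K\geq(\widehat T^{\pi^*})^K0
\geq\widehat V^{\pi^*}-\gamma^KH .
\]
Replacing $\widehat V^{\pi_K}$ by $V^{\pi_K}$ and $\widehat V^{\pi^*}$ by $V^*$
costs at most $\gamma H\Delta$ each. Since $V^{\pi_K}\leq V^*$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:event}}]
Let $u=P^o_{s,a}(x)$ and $\widehat u=\widehat P_{s,a}(x)$. If $u=0$, then
$\widehat u=0$ and there is nothing to prove. Otherwise there are two bad events.
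The first is $u-\widehat u>\tau\sqrt u$. The second is
$\widehat u-u>\tau\sqrt{\widehat u}$, which implies $\widehat u-u>t$ for the
positive root $t$ of $t^2=\tau^2(u+t)$. By \eqref{eq:chernoff}, each has
probability at most $e^{-N\tau^2/2}=\delta/(|\Ss|^2|\Aa|)$. Sum over $(s,a,x)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:move}}]
We construct $q'\in B(p')$ and bound $q'V-qV$.

\textit{Chi-square and KL.} Take $X,Y$ as in \eqref{eq:coupling}. Put
$w'(y)=\E[w(X)\mid Y=y]$ on the support of $p'$, and let $q'=w'p'$. This is a
distribution, since $\E w'(Y)=\E w(X)=1$. By Jensen's inequality,
\[
D(q',p')=\E f(w'(Y))\leq\E f(w(X))=D(q,p)\leq c_r .
\]
Moreover,
\[
q'V-qV=\E\big[w(X)\big(V(Y)-V(X)\big)\big]
\leq H\,\E\big[w(X)\mathbf 1_{X\neq Y}\big]
=H\sum_xw(x)\big(p(x)-p'(x)\big)_+ .
\]

\textit{TV.} Let $q'$ be the first point of $B(p')$ on the segment from $q$ to
$p'$. By the triangle inequality,
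$\Dtv(q,q')=(\Dtv(q,p')-c_r)_+\leq\Dtv(p,p')$. Hence
$q'V-qV\leq H\Dtv(p,p')$, which is the claim for $w=1$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:tv}--\ref{thm:kl}}\label{app:thm}

By Lemma~\ref{lem:dp} and \eqref{eq:Delta}, with probability at least $1-2\delta$,
\[
\|V^*-V^{\pi_K}\|\leq\gamma^KH
+2\gamma H^2\sqrt{\frac{2m\log(|\Ss|^2|\Aa|/\delta)}{N}} .
\]
Under \eqref{eq:common}, each term is at most $\epsilon/2$. It remains to check
\eqref{eq:common}.

If $K\geq K_0$, then $\gamma^KH\leq\epsilon(1-\gamma)/(8\gamma)$, which is at most
$\epsilon/2$ for $\gamma\geq1/5$. If $K\geq K_0+1$, then $\gamma^KH\leq\epsilon/8$
for every $\gamma$. So \eqref{eq:K} gives the condition on $K$.

The condition on $N$ follows from
$N\geq64\gamma^2H^4m\,\epsilon^{-2}\log(|\Ss||\Aa|/\delta)$. In each theorem, the
range of $\epsilon$ or of $\lkl$ makes the stated logarithm at least
$\log(|\Ss||\Aa|/\delta)$. This settles TV and chi-square, because $72\geq64$ and
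$2c_r+1\geq c_r+1$. For KL, put $z=H/\lkl\geq c_r$. Under either (a) or (b) we may
take $m\leq|\Ss|e^{2z}$. Since $H\geq1$ and $e^z\geq ez\geq ec_r$,
\[
8|\Ss|\,c_r^{-2}e^{2H+4z}\geq8e^4|\Ss|e^{2z}\geq64m .
\]
This proves the theorems. \qed

\subsection{The alternative choice (b) in Theorem \ref{thm:kl}}\label{app:mult}

We prove \eqref{eq:Delta} with $m=|\Ss|\rho^2$, where $\rho=e^{H/\lkl}$. Nothing
else in the paper depends on this subsection. Fix $s$ and $\pi$, and write
$p=P^o_{s,\pi(s)}$, $\widehat p=\widehat P_{s,\pi(s)}$ and $V=V^\pi$.

\textit{1) The minimum $\sigma_p(V)$ is attained at some $q\leq\rho p$.} This
follows from the known form of the minimizer \citep{iyengar,nilim}, which we
verify. For $\lambda>0$, let $q_\lambda$ be the distribution proportional to
$p(x)e^{-V(x)/\lambda}$. Differentiating \eqref{eq:g} gives
$g'(\lambda)=\Dkl(q_\lambda,p)-c_r$.

If $\lambda=\lambda(p,V)$ is positive, then $\Dkl(q_\lambda,p)=c_r$. For every
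$q\in B(p)$ we therefore have
\[
qV-q_\lambda V=\lambda\big(\Dkl(q,q_\lambda)+c_r-\Dkl(q,p)\big)\geq0 .
\]
So $q_\lambda$ is a minimizer, and $q_\lambda\leq e^{H/\lambda}p\leq\rho p$ by (b).

If $\lambda(p,V)=0$, let $Z$ be the set of minimizers of $V$ on the support of
$p$. Then $q_\lambda\to q_0=p(\cdot\mid Z)$ as $\lambda\downarrow0$, and
$g'(0+)\leq0$ says that $\Dkl(q_0,p)=-\log p(Z)\leq c_r$. So $q_0$ is a minimizer,
and $q_0\leq e^{c_r}p\leq\rho p$.

\textit{2) Comparing the two centers.} By Step 1 and Lemma~\ref{lem:move}, every
distribution $p'$ satisfies
\begin{equation}\label{eq:oneside}
\sigma_{p'}(V)-\sigma_p(V)\leq H\rho\,\Dtv(p,p').
\end{equation}
Taking $p'=\widehat p$ gives one direction. For the other, take
$p'=p+t(p-\widehat p)$. This is a distribution for small $t>0$, because
$\widehat p$ vanishes wherever $p$ does. Since $\Dkl$ is jointly convex, mixing
minimizers shows that $\sigma_p(V)$ is convex in $p$. As
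$p=(p'+t\widehat p)/(1+t)$, convexity and \eqref{eq:oneside} give
\[
t\big(\sigma_p(V)-\sigma_{\widehat p}(V)\big)
\leq\sigma_{p'}(V)-\sigma_p(V)\leq tH\rho\,\Dtv(p,\widehat p).
\]
Thus $|\sigma_{\widehat p}(V)-\sigma_p(V)|\leq H\rho\,\Dtv(p,\widehat p)$. On the
event of Lemma~\ref{lem:event},
$\Dtv(p,\widehat p)\leq\tau\sum_x\sqrt{p(x)}\leq\tau\sqrt{|\Ss|}$, which proves
\eqref{eq:Delta}. \qed

\end{document}
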